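# Resample More, Learn Less: The Cost of Controlling Many Variances in Network Measurement

Claude

*Autonomous unpublished manuscript*

***Abstract*— Flow records are often sampled several times on their way up a collection tree. For scalar sizes, the threshold sampling of Duffield, Lund and Thorup does this at no cost: the result is as accurate as one optimal sample of all the data. This paper determines how much must be lost when each flow has $m$ sizes and the largest of the $m$ variances is to be minimized. Variance here means the sum of the per-flow variances of unbiased estimates, and each node has the same bound on its expected sample volume. With $s$ stages of sampling, the best factor that can be guaranteed for all $m$ and all fan-ins is exactly $s$. On trees of unrestricted depth it lies between $\Omega(\log m/\log\log m)$ and $O(\log m\,\log\log m)$. On a stream it is $(1+o(1))\ln\ln m$. The last two results extend to the $\ell_q$ norm of the variances, with $\min\{q,\log m\}$ in place of $\log m$.**

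**The lower bounds allow dependent sampling and unlimited computation. The upper bounds use independent sampling, but let a node consult the sizes of all flows below it, including those already discarded.**

***Index Terms*— Competitive Analysis, Flows, Lower Bounds, Resampling, Threshold Sampling**

## I. Introduction

Flow records travel from routers, through intermediate stations, to a collector. Each node can afford to pass on $M$ records on average, and a dropped record cannot be recovered. Flow $i$ carries a vector of sizes $x_i=(x_i(1),\dots,x_i(m))$, one for each of $m$ attributes. From the surviving records, the collector will estimate the total of some attribute over some subset of the flows. Each attribute $j$ thus has its own sampling variance $V(j)$, and we want all $m$ of them to be small.

How much larger must $\max_j V(j)$ be than if one node had seen all the flows and sampled them once? We show that the answer is unbounded in $m$, and that it depends strongly on the shape of the collection tree.

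### A. Motivation

*1) Resampling without loss:* Duffield, Lund and Thorup [8] ask that control of volume and variance should survive progressive resampling. For a scalar size $x$ they achieve this exactly. Selection with probability $\min\{1,x/z\}$ is optimal, the threshold $z$ can be tuned to a target volume, and a succession of increasing thresholds is equivalent to the last one alone [8, Theorems 1, 2 and 4]. Since a larger set of flows needs a larger threshold, every node of a tree can hold the optimal sample of the flows below it.

*2) Many sizes:* Section II-E of [8] extends the method to vectors, selecting a flow with probability
$$\min\Big\{1,\Big(\sum\nolimits_j x(j)^2/z(j)^2\Big)^{1/2}\Big\}. \tag{1}$$
This minimizes a weighted *sum* of the variances. If the thresholds $z(j)$ are kept in fixed proportions, resampling is again lossless. But the sum may be small while one attribute is estimated far worse than it need be. That matters when the attributes are, for example, the usages of different customers.

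*3) The difficulty:* By Lagrange duality, the largest variance is also minimized by a rule of the form (1), with thresholds that depend on the data and may be infinite. These thresholds need not increase up the tree. An attribute that looks unimportant at a router can be the critical one at the collector, by which time its records have been thinned. We ask whether any method of sampling can avoid this loss.

### B. Contribution

*1) The basic problem and its solution:* We measure a scheme by the $\ell_q$ norm of $(V(1),\dots,V(m))$, where $V(j)$ is the sum of the per-flow variances for attribute $j$. Its *ratio* is the worst-case quotient of this norm by that of the best one-stage sample with the same expected volume. Put
$$\lambda=\min\{q,\log_2 m\}.$$
For $q=1$ the ratio is $1$, by the results of [8] just described. We prove the following, for every $M>0$.

- For $q=\infty$ and trees with $s$ levels, the best ratio valid for all $m$ and all fan-ins is exactly $s$. For the router, mediation station and collector of [8], it is 3.
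- On arbitrary trees the best ratio is $\Omega(\lambda/\log\lambda)$ and $O(\lambda\log\lambda)$, as $\lambda\to\infty$. The lower bound uses a binary tree and sizes in $\{0,1\}$.
- On streams the best ratio is $(1+o(1))\ln\lambda$. The lower bound holds even if every flow has unit size and belongs to just one of $m$ classes.

Thus merging samples is exponentially more costly than maintaining a single reservoir. For comparison, rule (1) with equal thresholds can lose a factor of order $\sqrt m$ when $q=\infty$.

All the bounds are in a model that limits the records forwarded, but not the information about sizes used to choose them. This strengthens the lower bounds. It also means that our schemes are not, for general vectors, small-space algorithms.

*2) Outline:* Section II defines the model and gives the upper bound $s$. Sections III and IV prove the lower bounds for trees and streams. Section V constructs the matching scheme for streams and extends it to trees. Section VI discusses related work, and Section VII lists what remains open.

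## II. Resampling Theory

### A. Schemes and their variance

Fix $m\ge2$, $M>0$ and $q\in[1,\infty]$, and write $\|\cdot\|$ for $\|\cdot\|_q$. Each flow has a nonzero size vector $x_i\in\mathbb R_+^m$, into which any fixed weighting of the attributes is absorbed. Let $a_i$ be the vector with components $a_i(j)=x_i(j)^2$.

Each flow enters at one node of a finite rooted tree. Let $S_w$ be the set of flows that enter in the subtree of $w$. Node $w$ keeps a random subset of the records that reach it and forwards them to its parent. Let $p_i(w)$ be the probability that flow $i\in S_w$ is in this subset. A *scheme* must satisfy three conditions.

1. *Volume:* $\sum_{i\in S_w}p_i(w)\le M$.
2. *No recovery:* $p_i(w')\le p_i(w)$ when $w'$ is the parent of $w$.
3. *Locality:* the probabilities at $w$ depend on the input only through the input to the subtree of $w$.

Selections may be arbitrarily dependent. A *stream* is the case in which the tree is a path. It can be processed one flow at a time, with the sample at a node playing the part of the reservoir.

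The root assigns each flow an unbiased estimate $\widehat x_i$, which is zero unless the flow is in its sample. Define
$$V(j)=\sum_i\mathsf{Var}\,\widehat x_i(j).$$
Under independent sampling this is the variance used in [8], and it is the largest variance of any subset sum of attribute $j$. Under dependent sampling, a uniformly random subset has mean variance $\frac14\big(V(j)+\mathsf{Var}\sum_i\widehat x_i(j)\big)$; see [12]. So our lower bounds also apply, within a factor 4, to the variance of the worst subset sum.

### B. Odds, volume and load

It is convenient to replace a probability $p_i$ by the *odds* against selection, $r_i=1/p_i-1$. Then $p_i=\phi(r_i)$, where $\phi(r)=1/(1+r)$. The function $\phi$ is convex and decreasing, and
$$\phi(\alpha r)\le\max\{1,1/\alpha\}\,\phi(r)\qquad(\alpha>0). \tag{2}$$
We call $\sum_i\phi(r_i)$ the *volume* of the odds and the vector $\sum_i r_ia_i$ their *load*.

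Unbiasedness and the Cauchy–Schwarz inequality give $x_i(j)^2\le p_i\,\mathsf E\,\widehat x_i(j)^2$. Hence all probabilities are positive and, componentwise,
$$V\ge\sum_i r_ia_i, \tag{3}$$
where the odds are those at the root. Conversely, take any positive probabilities obeying conditions 1–3. They are realized if each node keeps each arriving record independently with the appropriate conditional probability. The estimate $x_i/p_i$ for a surviving record then gives equality in (3). To describe a scheme, it is therefore enough to give local odds that never decrease toward the root and have volume at most $M$.

The one-stage optimum for a set $S$ of flows is
$$v(S)=\min\Big\{\Big\|\sum_{i\in S}r_ia_i\Big\| : r\ge0,\ \sum_{i\in S}\phi(r_i)\le M\Big\}.$$
A scheme has ratio $R$ if $\|V\|\le R\,v(S_{\rm root})$ for every input.

We shall use two elementary inequalities. If $n$ flows have total volume $b$, then convexity gives
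$$\sum r_i\ge n^2/b-n. \tag{4}$$
Also, since either $\lambda=q$ or $m^{1/\lambda}=2$, every $u\in\mathbb R^m$ satisfies
$$\|u\|\le\|u\|_\lambda\le2\|u\|. \tag{5}$$

### C. The optimum for a union

*Lemma 1:* Let $S_1,S_2,\dots$ be disjoint subsets of $S$, and write $v_l=v(S_l)$ and $v=v(S)$.

(i) $\sum_l v_l\le v$.

(ii) If every $v_l\le2^{-k}v$, then $\sum_l v_l\le2\cdot2^{-k/(\lambda+1)}v$.

*Proof:* We may assume that the $S_l$ are nonempty. Take optimal odds $r$ for $S$. Let their restriction to $S_l$ have load $\Lambda_l$ and volume $\gamma_lM$, so that $\sum_l\gamma_l\le1$. By (2), the odds $\gamma_lr$ on $S_l$ have volume at most $M$. Hence $v_l\le\gamma_l\|\Lambda_l\|\le\gamma_lv$, which gives (i).

The loads are nonnegative, so by (5),
$$\sum_l\|\Lambda_l\|^\lambda\le\Big\|\sum_l\Lambda_l\Big\|_\lambda^\lambda\le(2v)^\lambda.$$
Hölder's inequality now yields
$$\sum_l v_l^{\lambda/(\lambda+1)}\le\Big(\sum_l\gamma_l\Big)^{\lambda/(\lambda+1)}\Big(\sum_l\|\Lambda_l\|^\lambda\Big)^{1/(\lambda+1)}\le(2v)^{\lambda/(\lambda+1)}.$$
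Multiplying by $(2^{-k}v)^{1/(\lambda+1)}$ gives (ii). ∎

### D. Composing optimal samplers

Since the load is linear in the odds, there is a simple way to compose stages.

*Theorem 1:* On trees with at most $s$ levels, there is a scheme with ratio $s$.

*Proof:* Let each node $w$ add the optimal odds for $S_w$ to the odds that its flows already have. The new term alone brings the volume down to at most $M$. The final load has norm at most $\sum_w v(S_w)$. Nodes at the same depth have disjoint sets $S_w$, so by Lemma 1(i) each level contributes at most $v(S_{\rm root})$. ∎

This scheme pays the whole optimal variance again at every level. We show next that for $q=\infty$ this cannot be avoided.

## III. A Lower Bound for Collection Trees

*Theorem 2:* Let $q=\infty$, let $h\ge1$, $N\ge2$ and $\gamma\ge1$ be integers, and let $m\ge(N\gamma)^{4h}$. On the complete $N$-ary tree with $h+1$ levels, every scheme has ratio at least
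$$\frac{1+h(1-1/N)}{(1+1/\gamma)^{2h}}.$$
This holds for every $M$, with all flows entering at the leaves and all sizes in $\{0,1\}$.

The proof occupies Sections III-A to III-D. At every level, we combine into single attributes the variance that the children have already incurred. The flows responsible are few, so a one-stage sampler can afford to favor them. A child cannot, because it does not know which flows will be used.

### A. Hiding the attributes

Put $d=N\gamma^2$ and let $n$ be large. Each leaf receives $d^h$ *bundles* of $n$ identical flows, indexed by the strings $\sigma\in\{1,\dots,d\}^h$. An *instance* on a subtree is a collection of attributes, each specified by its *support*, the set of bundles on which it equals 1. Distinct attributes may have the same support.

We present an instance by placing its attributes in distinct, uniformly random positions among $1,\dots,m$. Let $b_I(w)$ be the expected number of flows of bundle $I$ forwarded by $w$, averaged over placements. The attributes that are nonzero in the subtree of $w$ are themselves uniformly placed. By locality, then, $b_I(w)$ depends only on the instance restricted to that subtree. Also $\sum_Ib_I(w)\le M$, and $b_I$ does not increase toward the root.

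By (3), (4) and Jensen's inequality, an attribute with support $A$ has variance at least
$$\sum_{I\in A}\big(n^2/b_I({\rm root})-n\big) \tag{6}$$
on average over placements, and hence for some fixed placement. The one-stage optimum does not depend on the placement.

### B. Construction

We build the instance from the leaves, which have height 0, upward. At a node $w$ of height $k$, each bundle $I$ below $w$ has a set of bundles $A_w(I)\ni I$. It also has its own stock of $(Nd)^{h-k}$ attributes with support $A_w(I)$. At a leaf, $A_w(I)=\{I\}$, and the stocks comprise all the attributes.

Let $w$ have height $k\ge1$ and children $w_1,\dots,w_N$, whose instances have been built on disjoint sets of attributes. Number the leaves below each child in the same way. For each child $w_y$ choose a digit $c_y\in\{1,\dots,d\}$, as specified in Section III-C.

Suppose $I$ lies below $w_y$, with leaf number $\ell$ and string $\sigma$. For $y'\ne y$, let $I^{y'}$ be the bundle below $w_{y'}$ with leaf number $\ell$ whose string is $\sigma$ with its $k$th digit replaced by $c_{y'}$. Set
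$$A_w(I)=A_{w_y}(I)\cup\bigcup_{y'\ne y}A_{w_{y'}}(I^{y'}). \tag{7}$$
Each attribute in the new stock of $I$ is made by identifying $N$ old attributes: one from the stock of $I$, and one from the stock of each $I^{y'}$. No old attribute is used twice. The stocks suffice, since any bundle occurs in at most $1+(N-1)d\le Nd$ of the unions (7). Unused attributes stay in the instance, and are never identified with others later.

These identifications do not alter the instance restricted to any child. The total number of attributes is at most $N^hd^h(Nd)^h=(N\gamma)^{4h}\le m$. Every attribute of the final instance has support $A_w(I)$ for some $w$ and $I$.

### C. Variance of the scheme

For $w$ of height $k$, put $C_k=N^kd^hn^2/M$ and
$$P_w(I)=\sum_{I'\in A_w(I)\setminus\{I\}}\frac{n^2}{b_{I'}(w)},\qquad Q_w(I)=P_w(I)+\frac{n^2}{b_I(w)}.$$
A bar will denote the average over the $N^kd^h$ bundles below $w$. Convexity and the volume condition give $\overline Q_w\ge\overline P_w+C_k$.

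In the construction at height $k$, choose $c_y$ so that the average of $Q_{w_y}$ over the bundles with $k$th digit $c_y$ is at least $\overline Q_{w_y}$. This is legitimate, because $Q_{w_y}$ is determined by the instance already built at $w_y$.

We claim that $\overline P_w\ge k(1-1/N)C_k$. This is trivial for $k=0$. For $I$ below $w_y$, (7) and the monotonicity of the $b_{I'}$ give
$$P_w(I)\ge P_{w_y}(I)+\sum_{y'\ne y}Q_{w_{y'}}(I^{y'}).$$
If $I$ is uniform among the bundles below $w_y$, then $I^{y'}$ is uniform among those below $w_{y'}$ with $k$th digit $c_{y'}$. By induction,
$$\overline P_w\ge N(k-1)(1-1/N)C_{k-1}+(N-1)C_{k-1}=k(1-1/N)C_k.$$

At the root, some $I$ therefore has $Q_{\rm root}(I)\ge(1+h(1-1/N))C_h$. Its set $A_{\rm root}(I)$ has $N^h$ members. By (6), for some placement,
$$\|V\|_\infty\ge\big(1+h(1-1/N)\big)C_h-N^hn. \tag{8}$$

### D. Variance of one-stage sampling

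Say that a bundle is *marked at height $k$* if its $k$th digit equals the digit that its ancestor of height $k$ chose for the child containing it. Let $\mu_k(I)$ be the number of heights greater than $k$ at which $I$ is marked. Put $\eta=N\gamma$, and sample each flow of $I$ with probability $\theta\eta^{\mu_0(I)}$, where
$$\theta=\frac{M}{nN^hd^h(1+1/\gamma)^h}.$$
These probabilities are at most 1 for large $n$. At each leaf,
$$\sum_I\eta^{\mu_0(I)}=(d-1+\eta)^h\le d^h(1+1/\gamma)^h,$$
so the volume is at most $M$.

For $w$ of height $k$, we claim that
$$\sum_{I'\in A_w(I)}\eta^{-\mu_0(I')}\le\eta^{-\mu_k(I)}(1+1/\gamma)^k. \tag{9}$$
For $k=0$ this is an equality. In (7) we have $\mu_{k-1}(I)\ge\mu_k(I)$. Each $I^{y'}$ is marked at height $k$, and above that height it has the same digits and ancestors as $I$. Thus $\mu_{k-1}(I^{y'})=\mu_k(I)+1$. The induction step therefore costs a factor of at most $1+(N-1)/\eta\le1+1/\gamma$, which proves (9).

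Every attribute now has variance at most
$$(n/\theta)(1+1/\gamma)^h=C_h(1+1/\gamma)^{2h}.$$
Compare this with (8). Since $C_h$ is proportional to $n^2$, letting $n\to\infty$ proves Theorem 2. ∎

### E. Consequences

*Corollary 1:* (i) For $q=\infty$, the least ratio achievable for all $m$ on all trees with $s$ levels is exactly $s$.

(ii) For any $q$ and $m$, as $\lambda\to\infty$, there is a binary tree on which every scheme has ratio $\Omega(\lambda/\log\lambda)$.

*Proof:* (i) The case $s=1$ is trivial. Otherwise take $h=s-1$, let $N,\gamma\to\infty$, and combine Theorems 1 and 2.

(ii) Take $N=2$ and $\gamma=2h$, with $h$ the largest integer such that $(4h)^{4h}\le2^\lambda$. Then $h=\Theta(\lambda/\log\lambda)$. Use only $(4h)^{4h}$ of the attributes. On so few coordinates the $\ell_q$ and $\ell_\infty$ norms differ by a factor of at most 2. The ratio is therefore at least $(1+h/2)/(2e)$. ∎

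## IV. A Lower Bound for Streams

A reservoir must divide its volume among flows of all ages, so some age is always poorly served. We shall send further traffic to classes whose flows are of that age.

A *unit flow of class $j$* has $x(j)=1$ and all other sizes zero. Write $H_k=1+1/2+\dots+1/k$.

*Theorem 3:* Let $q=\infty$, let $T\ge2$ and $1\le k\le T$ be integers, and let $m\ge T^{2(T-1)}$. For every $M$, every scheme on a path of $T$ nodes has ratio at least
$$(1-1/T)^3(1-k/T)H_k,$$
even on inputs consisting of unit flows.

*Proof:* In round $t$, we insert at the $t$th node $n_t$ unit flows for each class in a set $J_t$. We start with $|J_1|=T^{2(T-1)}$ and $n_1=n$, where $n$ is large. Each later round $t$ selects an earlier round $u$ as its *parent*, and takes
$$J_t\subset J_u,\qquad|J_t|=|J_u|/T^2,\qquad n_t=Tn_u.$$
Rounds with the same parent must use disjoint sets. There are at most $T$ generations, so the cardinalities are integers. The quantity $E=|J_t|n_t^2$ is the same for every round.

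We first bound the one-stage optimum. The rounds that contain a class $j$ form a line of descent from round 1. If $t$ is the last of them, then the class has $X(j)\le n_t/(1-1/T)$ flows. Hence
$$\sum_jX(j)^2\le TE/(1-1/T)^2.$$
Sample the flows of class $j$ with probability $MX(j)/\sum_{j'}X(j')^2$, which is at most 1 for large $n$. The volume is $M$, and we obtain
$$v(S_{\rm root})\le\frac{TE}{M(1-1/T)^2}. \tag{10}$$

Now fix a scheme. Let $b_{u,j}(t)$ be the expected number of flows of round $u$ and class $j$ forwarded by node $t$, and let $B_u(t)=\sum_jb_{u,j}(t)$. These numbers are determined by the first $t$ rounds, so we may use them to choose round $t+1$. The resulting input does not depend on the scheme's random choices.

Put $\rho=(1-1/T)H_k$. We choose the rounds so that, for all $j\in J_t$,
$$Y_{t,j}:=\sum_{u<t:\ j\in J_u}\frac{n_u^2}{b_{u,j}(t-1)}\ \ge\ \rho\,(t-k)\frac EM. \tag{11}$$
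For $t\le k$ this is automatic, and each round after the first may take its predecessor as parent.

Let $t>k$. Since $\sum_uB_u(t-1)\le M$, some $u\in\{t-k,\dots,t-1\}$ satisfies
$$B_u(t-1)\le\frac{M}{H_k\,(t-u)}.$$
Take this $u$ as the parent. By Markov's inequality, at least $|J_u|/T$ classes in $J_u$ satisfy
$$b_{u,j}(t-1)\le\frac{B_u(t-1)}{(1-1/T)|J_u|}.$$
Earlier children of $u$ have used at most $(T-2)|J_u|/T^2$ classes, so we can choose $J_t$ from the rest of these. For $j\in J_t$ we then have
$$n_u^2/b_{u,j}(t-1)\ge\rho(t-u)E/M.$$
Because expected volumes do not increase with time, $Y_{t,j}\ge Y_{u,j}+n_u^2/b_{u,j}(t-1)$. This proves (11) by induction.

For $j\in J_T$, (3), (4) and (11) give
$$V(j)\ge\rho(T-k)E/M-X(j).$$
Here $E$ is proportional to $n^2$, while $X(j)\le2nT^{T-1}$. Divide by (10) and let $n\to\infty$. ∎

*Corollary 2:* For any $q$ and $m$, as $\lambda\to\infty$, every scheme for streams has ratio at least $(1-o(1))\ln\lambda$.

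*Proof:* Let $T$ be the largest integer with $T^{2T}\le2^{\lambda/\ln\lambda}$, so that $\ln T=(1-o(1))\ln\lambda$. Take $k=\lceil T/\ln T\rceil$. The bound of Theorem 3 is then $(1-o(1))\ln T$. On the classes used, the $\ell_q$ and $\ell_\infty$ norms differ by a factor of at most $2^{1/\ln\lambda}=1+o(1)$. ∎

In Theorems 2 and 3, allowing the scheme volume $cM$ only divides the bound by $c$. A constant increase in volume therefore does not restore a constant ratio.

## V. Dynamic Control of Many Variances

The proof of Theorem 3 suggests that the odds of a flow should grow in proportion to its age, so that every age scale receives the same volume. We need a suitable measure of age, and a way of treating very young flows, so that there are only about $\ln\lambda$ scales.

Throughout this section $L=14\lambda$. In Sections V-A and V-B we are given a number $G>0$ and the following promise, which is removed in Section V-C.

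*(P) Every prefix of the stream admits odds with volume at most $G$ and load of norm at most 1.*

### A. Admitting new flows

The first rule fixes the odds of a flow on arrival. It is the greedy method for $\ell_p$ load balancing of Awerbuch et al. [2], with a term added for volume.

*Lemma 2:* Under (P), odds $\beta_t$ can be chosen on the arrival of each flow $t$ so that every prefix has volume at most $2G$ and load of norm at most $L$.

*Proof:* Let $F(u)=\kappa\|u\|_\lambda^\lambda$, with $\kappa=G/(8\lambda)^\lambda$, and write $\Lambda_t=\sum_{i\le t}\beta_ia_i$. Choose $\beta_t\ge0$ to minimize $\phi(\beta)+F(\Lambda_{t-1}+\beta a_t)$.

Fix a prefix of length $n$. Let $r$ be the odds promised for it, and write $\Lambda_t^*=\sum_{i\le t}r_ia_i$. By (5), $\|\Lambda_n^*\|_\lambda\le2$. Since $F$ is a sum of convex functions of the coordinates, its increment in a nonnegative direction grows with the base point. Hence, for $t\le n$,
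$$\begin{aligned}\phi(\beta_t)+F(\Lambda_t)-F(\Lambda_{t-1})&\le\phi(r_t)+F(\Lambda_{t-1}+r_ta_t)-F(\Lambda_{t-1})\\&\le\phi(r_t)+F(\Lambda_n+\Lambda_t^*)-F(\Lambda_n+\Lambda_{t-1}^*).\end{aligned}$$
Sum over $t$. With $B=\sum_{t\le n}\phi(\beta_t)$ and $\ell=\|\Lambda_n\|_\lambda$, we find
$$B+2\kappa\ell^\lambda\le G+\kappa(\ell+2)^\lambda.$$
If $\ell\le6\lambda$, this gives $B\le2G$. Otherwise $(\ell+2)^\lambda\le e^{1/3}\ell^\lambda\le1.4\,\ell^\lambda$, so $B+0.6\kappa\ell^\lambda\le G$. Then $B\le G$ and $\ell\le8\lambda(5/3)^{1/\lambda}<L$. In both cases $\|\Lambda_n\|\le\ell\le L$. ∎

### B. Aging

Allowing the odds to increase after arrival reduces the loss from $L$ to about $\ln L$.

*Lemma 3:* Under (P), for any $W>0$, nondecreasing odds can be maintained so that at all times the load has norm at most $W+3$ and the volume is at most
$$G\Big(2+\frac{\ln L+3}{W}\Big).$$

*Proof:* Let $K_t$ be the least volume of odds on flows $1,\dots,t$ whose load has norm at most 1, and let $r^t$ attain it. Then $K_0=0$ and $K_t\le G$. For $u<s$, the restriction of $r^s$ to the first $u$ flows has volume at least $K_u$. Therefore
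$$\sum_{u<i\le s}\phi(r_i^s)\le K_s-K_u. \tag{12}$$

With $\beta_t$ from Lemma 2, let the arrival of flow $t$ advance a clock by
$$\Delta_t=\frac{W(K_t-K_{t-1})+\phi(\beta_t)}{G}>0.$$
The clock never exceeds $W+2$. At time $t$, give flow $i$ the odds
$$r_i(t)=\frac{\beta_i}L+\sum_{s=i}^t\Delta_sr_i^s. \tag{13}$$
These are nondecreasing in $t$. Their load has norm at most $1+\sum_{s\le t}\Delta_s\le W+3$.

To bound the volume, fix $t$ and call $\alpha_i=\sum_{s=i}^t\Delta_s$ the *age* of flow $i$. The flows of age at most $1/L$ form a suffix, over which $\sum\Delta_i\le1/L$. By (2), their volume is at most
$$\sum\phi(\beta_i/L)\le L\sum\phi(\beta_i)\le LG\sum\Delta_i\le G.$$

For the other flows, put $g(\alpha)=\min\{L,\max\{1,1/\alpha\}\}$ and $f_i=g(\alpha_i)/\alpha_i$. The sum in (13) is $\alpha_i$ times a weighted average of the $r_i^s$. If $\alpha_i>1/L$, then (2) and the convexity of $\phi$ give
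$$\phi(r_i(t))\le f_i\sum_{s=i}^t\Delta_s\phi(r_i^s).$$
The sequence $f_i$ is positive and nondecreasing in $i$, so it is a nonnegative combination of indicators of suffixes. The right side of (12) is at most $(G/W)\sum_{u<i\le s}\Delta_i$. It follows that, for each $s\le t$,
$$\sum_{i\le s}f_i\phi(r_i^s)\le\frac GW\sum_{i\le s}f_i\Delta_i.$$
Multiply by $\Delta_s$ and sum over $s$. The volume of the flows older than $1/L$ is then at most
$$\frac GW\sum_i\Delta_if_i\alpha_i=\frac GW\sum_i\Delta_ig(\alpha_i)\le\frac GW\int_0^{\alpha_1}g(\alpha)\,d\alpha\le\frac GW(1+\ln L+W+2).$$
The integral bound holds because $g$ is nonincreasing and the intervals $[\alpha_i-\Delta_i,\alpha_i]$ tile $[0,\alpha_1]$. Adding the two contributions completes the proof. ∎

### C. Making room

We now obtain the promise from the data, without exceeding the volume $M$. Thinning the old flows releases much more volume than the optimum can give to new flows while its own value grows only slightly.

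*Lemma 4:* Let $|S|>M$, let $r$ be optimal odds for $S$, and put $D=\sum_ir_i/(1+r_i)^2$. Then $v(S)>0$ and $D>0$, and for $0<\varepsilon<1$:

(i) the odds $r/\varepsilon$ have volume at most $M-(1-\varepsilon)D$;

(ii) any odds $r'$ on $S$ whose load has norm at most $(1+\varepsilon)v(S)$ have volume at least $M-\varepsilon D$.

*Proof:* Some $r_i$ is positive, so $v(S)$ and $D$ are positive. Part (i) follows by summing
$$\phi(r_i)-\phi(r_i/\varepsilon)=\frac{(1-\varepsilon)r_i}{(1+r_i)(\varepsilon+r_i)}\ge\frac{(1-\varepsilon)r_i}{(1+r_i)^2}.$$

For (ii), consider the convex set of odds whose load has norm at most $v(S)$. None has volume less than $M$, since it could then be scaled down to improve on $v(S)$. So $r$ has volume exactly $M$, and minimizes the volume over this set. The set contains $r'/(1+\varepsilon)$, and first-order optimality gives
$$\sum_i\phi'(r_i)r_i'\ge(1+\varepsilon)\sum_i\phi'(r_i)r_i=-(1+\varepsilon)D.$$
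By convexity,
$$\sum_i\phi(r_i')\ge M+\sum_i\phi'(r_i)(r_i'-r_i)\ge M-\varepsilon D.\qquad∎$$

*Theorem 4:* For all $m\ge2$, $q$ and $M$, there is a scheme for streams with ratio
$$R_\lambda=\ln L+O\big((\ln L)^{2/3}\big),$$
where $L=14\lambda$ and the implied constant is absolute. The scheme need not know the length of the stream.

*Proof:* Put
$$\varepsilon=\tfrac14(\ln L)^{-1/3}<\tfrac14,\qquad W=\frac{\varepsilon(\ln L+3)}{1-3\varepsilon}.$$
Let $v_t=v(\{1,\dots,t\})$, which is nondecreasing by Lemma 1. While $t\le M$, keep every flow.

Divide the remaining times into epochs. An epoch that opens at time $e$ continues for as long as $v_t\le(1+\varepsilon)v_e$. At time $e$, take $r$ and $D$ from Lemma 4 for $S=\{1,\dots,e\}$, and add $r_i/\varepsilon$ to the odds of each flow $i\le e$. To the later flows of the epoch apply Lemma 3, with $G=\varepsilon D$ and with their vectors $a_i$ divided by $(1+\varepsilon)v_e$.

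To check (P), let $t$ lie in the epoch. The optimal odds for $\{1,\dots,t\}$ have load of norm at most $(1+\varepsilon)v_e$. By Lemma 4(ii) they spend at least $M-\varepsilon D$ on the first $e$ flows. So they spend at most $\varepsilon D$ on flows $e+1,\dots,t$, as required.

By Lemma 3, the later flows have volume at most
$$\varepsilon D\Big(2+\frac{1-3\varepsilon}{\varepsilon}\Big)=(1-\varepsilon)D.$$
With Lemma 4(i), the total volume is at most $M$. Odds never decrease.

The epoch adds a load of norm at most $v_e\big(1/\varepsilon+(1+\varepsilon)(W+3)\big)$. Successive opening values grow by a factor greater than $1+\varepsilon$, so up to time $t$ they sum to at most $v_t(1+\varepsilon)/\varepsilon$. The ratio is therefore at most
$$\frac{1+\varepsilon}{\varepsilon^2}+(1+\varepsilon)^2\Big(\frac{\ln L+3}{1-3\varepsilon}+\frac3\varepsilon\Big)=\ln L+O\big((\ln L)^{2/3}\big).\qquad∎$$

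Together with Corollary 2, this shows that the best ratio on streams is $(1+o(1))\ln\lambda$.

### D. Extension to trees

We cut the tree into heavy paths, in the manner of Sleator and Tarjan [11], using the optimal variance as the weight of a subtree.

*Theorem 5:* For all $m\ge2$, $q$ and $M$, there is a scheme with ratio $4(\lambda+1)R_\lambda$ on every tree. As $\lambda\to\infty$, this is $O(\lambda\log\lambda)$.

*Proof:* At each internal node $w$, call one child with the largest value of $v(S_{\rm child})$ *heavy*, and the others *light*. The edges to heavy children divide the tree into paths. Run a separate copy of the scheme of Theorem 4 along each path, from the bottom. At node $w$, feed it all the flows of $S_w$ that it has not yet seen, in a fixed order. This needs only their sizes.

The odds of flow $i$ at $w$ are a sum with one term for each path met on the route from its entry node to $w$. That term is the odds assigned by the path at its last node on this route. These odds are local and nondecreasing. The term for the path through $w$ already ensures volume at most $M$.

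The final load has norm at most $R_\lambda\sum_uv(S_u)$, where $u$ ranges over the top nodes of the paths. By Lemma 1(i), a light child has at most half the value of its parent. The top nodes with exactly $k$ light edges above them therefore have $v(S_u)\le2^{-k}v(S_{\rm root})$, and their sets $S_u$ are disjoint. Lemma 1(ii) gives
$$\sum_uv(S_u)\le2v(S_{\rm root})\sum_{k\ge0}2^{-k/(\lambda+1)}\le4(\lambda+1)v(S_{\rm root}),$$
where we used $1-2^{-x}\ge x/2$ for $0\le x\le1$. ∎

### E. Computational issues

The stream scheme solves convex programs over the past sizes. By strict convexity their solutions give equal odds to flows of equal size. So it needs only a histogram of the size vectors in the whole stream, and another for the current epoch. It never needs the key of a discarded flow.

Suppose that each flow belongs to one class and has an integer size at most $X$. Rounding sizes up to powers of $1+\delta$ increases the ratio by a factor of at most $(1+\delta)^2$. The scheme then uses $O(m(1+\log_{1+\delta}X))$ counters, besides a constant number of fields for each retained record. For general vectors the histograms can be large, and we claim no comparable bound.

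## VI. Alternative Methods and Related Work

*1) Fixed rules:* Suppose $m=k^2+1$, with $kn$ unit flows in one class and $n$ in each of the others. For $q=\infty$ the optimum is at most $2k^2n^2/M$. Rule (1) with equal thresholds samples uniformly, and as $n\to\infty$ it loses a factor of at least $(k+1)/2$. Giving each class the same volume loses a factor of at least $m/2$.

*2) Composable samples:* VarOpt sampling [5] retains the lossless composition of [8] for scalar sizes while fixing the sample size exactly. The multi-objective samples of Cohen, Kaplan and Sen [6] and Cohen [4] are composable unions of samples dedicated to the separate attributes. Duffield's fair sampling [7] shares a budget among classes. These methods guarantee each attribute or class a prescribed or fair share of the sample. They do not aim at the minimax variance, and with equal shares they are subject to the example above. We know of no earlier bounds for the ratio studied here with $q>1$.

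*3) Stratified sampling:* The one-stage problem is a form of multivariate allocation in survey sampling; see Bethel [3]. The closest lower bound we know is due to Nguyen et al. [10]. They show that streaming stratified sampling with $m$ strata can lose a factor $\Omega(m)$ in the variance of the population mean. There, sampling is uniform within strata, and the loss comes from a sudden rise in the variance of one stratum. Our model allows each flow its own probability. In it, the sum of the variances can be optimized without loss, and the obstruction arises only from balancing them.

*4) Merging and load balancing:* The accumulation of error over levels in Theorem 1 is familiar from merge-and-reduce methods. Avoiding it is the aim of mergeable summaries [1], and Theorem 2 shows that for the minimax variance this is impossible. Lemma 2 adapts [2]. Logarithmic bounds are also known for online vector scheduling [9], where the decision is an irrevocable assignment to a machine. Here a decision can be revised in one direction, and on a stream Lemma 3 turns that freedom into an exponential improvement on Lemma 2.

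## VII. Conclusions and Further Developments

The lossless resampling of [8] extends to any fixed weighted sum of variances, but not to their maximum. For the maximum, every stage of a collection tree can cost a full copy of the optimal variance. In terms of the number of attributes, the unavoidable factor is $(\log m)^{1+o(1)}$ on trees and $(1+o(1))\ln\ln m$ on streams. These are worst-case statements for large $m$, and they do not settle the best constant for two attributes such as bytes and packets.

Three further questions remain. Our bounds for arbitrary trees differ by a factor $O((\log\lambda)^2)$. Our schemes limit the expected volume, as in [8]; the lower bounds also cover a hard limit, but the upper bounds do not. Finally, we do not know the best ratio when a node must decide from the sampled records alone.
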